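# A Deterministic Online PCA Algorithm whose Spectral Error is Optimal up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an online algorithm for Principal Component Analysis that controls the reconstruction error in every direction at once. Before each instance arrives, it commits to a linear map of rank at most $k$. For every sequence in the unit ball, the matrix of its residuals has spectral norm at most $\sigma_{k+1}+2$, where $\sigma_{k+1}$ is the error of the best rank $k$ approximation chosen in hindsight. The additive constant does not depend on the dimension, the rank or the number of trials, and the algorithm is deterministic.

The algorithm alternates a Widrow-Hoff update with the deletion of one input direction, which is selected by a symmetric matrix that records all earlier deletions. We show that no deterministic algorithm has regret of a smaller order. We also show that algorithms which predict with orthogonal projections cannot come within any constant factor of $\sigma_{k+1}$ for all $k$, even if they are randomized.

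**Keywords:** principal component analysis, online learning, spectral norm, Eckart-Young theorem, Widrow-Hoff algorithm

## 1. Introduction

Principal Component Analysis (PCA) replaces a data matrix $X=[x_1,\dots,x_T]$ by a matrix of rank $k$. The batch solution is optimal in two different senses. It minimizes the total quadratic compression loss, which is the sum of the squared errors over all directions. It also minimizes the error in the worst direction, which is the spectral norm of the residual matrix. This second minimum equals the singular value $\sigma_{k+1}(X)$. It is the relevant one when the compressed data is passed to a linear predictor that is not known at the time of compression.

Warmuth and Kuzmin (2008) showed that the first property survives in the online setting. Their algorithm draws a random rank $k$ projection before it sees each instance, and its expected total loss exceeds that of batch PCA by a lower order term. Later work found the optimal regret (Nie et al., 2016), reduced the running time (Allen-Zhu and Li, 2017) and reduced the memory (Buzaglo et al., 2026). All these bounds concern the sum over directions, and they say little about any single direction. If the data contains $n$ noise directions of unit energy, they allow a squared error of order $n$ in one direction, whereas batch PCA has error at most one in each.

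Here we show that the second property survives as well, and at a much smaller price. In trial $t$ our algorithm commits to a matrix $W_{t-1}$ of rank at most $k$, receives an instance $x_t$ of norm at most one, and is left with the residual $r_t=x_t-W_{t-1}x_t$. Let $R=[r_1,\dots,r_T]$. We prove that for every sequence and every unit vector $w$,

$$\|R^\top w\|\;\le\;\min\big\{\sigma_{k+1}(X),\ \|X^\top w\|\big\}+2. \tag{1}$$

In particular, the spectral error is within 2 of the batch optimum at all times. The algorithm needs no prior knowledge beyond the norm bound. It also needs no randomness, so (1) holds against an adversary who sees $W_{t-1}$. For the total loss, by contrast, sublinear regret is impossible without randomization.

We depart from the protocol of Warmuth and Kuzmin in one respect. The matrix $W_{t-1}$ still encodes an instance by $k$ linear measurements and decodes it linearly, but it need not be an orthogonal projection. This freedom is necessary. With orthogonal projections, the squared spectral error can be forced to exceed the batch value by a factor that grows without bound in $k$.

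The idea behind the algorithm is that the Widrow-Hoff update (Widrow and Hoff, 1960) pays for its own errors, separately in every direction, out of a matrix valued potential. The update can raise the rank by one. Deleting an input direction restores the rank and raises the potential by at most a unit dyad in that direction. Since there is a $(k+1)$-dimensional space of directions to choose from, we can always avoid the $k$ directions that have paid the most so far.

Spectral bounds have been studied in an embedding model of online PCA, in which the algorithm sees $x_t$ before encoding it and the decoder is chosen at the end (Boutsidis et al., 2015). In that model, Karnin and Liberty (2015) obtain squared error close to $\sigma_{k+1}^2+\varepsilon\sigma_1^2$ with $O(k/\varepsilon)$ dimensions when the target error is given. The idea of guarding the leading eigenvectors of an error matrix appears in their work. The Schur method of van der Veen (1996) and Frequent Directions (Ghashami et al., 2016) maintain spectrally accurate approximations of past data, but do not bound the error on instances yet to come. Even-Dar et al. (2009) study regret for norms of accumulated loss vectors, which is related to the diagonal case of our problem. We know of no published bound of the form (1).

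Section 2 fixes the setting. We then solve the diagonal case and identify what goes wrong for matrices (Section 3). The two operations that repair the argument are analyzed in Section 4 and combined in Section 5, where (1) is proved. Section 6 adds the estimation of a center. Lower bounds are in Section 7 and open problems in Section 8.

## 2. Setup of Batch PCA and Online PCA in the Spectral Norm

Throughout, $1\le k<n$ and the instances lie in the unit ball of $\mathbb R^n$. We write $\|\cdot\|$ for the 2-norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. Eigenvalues $\lambda_j$ and singular values $\sigma_j$ are listed in decreasing order, and singular values are padded with zeros. The notation $A\preceq B$ means that $B-A$ is positive semidefinite. Logarithms are natural.

We use the Courant-Fischer principle and two of its consequences for symmetric matrices (Bhatia, 1997, Chapter III). If $A\preceq B$, then $\lambda_j(A)\le\lambda_j(B)$ for all $j$. If $B$ has rank at most $k$, then $\lambda_1(A-B)\ge\lambda_{k+1}(A)$.

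By the Eckart-Young-Mirsky theorem (Mirsky, 1960),

$$\min_{\operatorname{rank}(W)\le k}\|X-WX\|=\sigma_{k+1}(X),$$

and the minimum is attained by the projection that batch PCA computes. Thus the batch algorithm gains nothing from general matrices of rank $k$.

An online algorithm chooses $W_{t-1}$, of rank at most $k$, as a function of $x_1,\dots,x_{t-1}$. Its loss on the sequence is

$$\|R\|^2=\max_{\|w\|=1}\ \sum_{t=1}^T\big(w^\top x_t-w^\top W_{t-1}x_t\big)^2,$$

and its *spectral regret* is $\|R\|^2-\sigma_{k+1}(X)^2$. We write $X_t$ for the first $t$ columns of $X$. We also write $S=XX^\top$ and $E=RR^\top$ for the covariance matrices of the instances and of the residuals seen so far.

## 3. Protecting the Experts that Have Lost the Most

In the diagonal case the instances are loss vectors in $[0,1]^n$. The algorithm protects $k$ experts in each trial, and every other expert is charged its loss. The aim is to keep the largest total charge close to the $(k+1)$st largest total loss.

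It suffices to protect the $k$ experts with the largest charges so far. An expert is then charged only when its charge is at most the $(k+1)$st largest. Moreover, no expert's charge exceeds its total loss. So the regret is at most one.

The first of these two facts has a matrix version.

**Lemma 1** *Let $K$ be a symmetric $n\times n$ matrix and $0\le j<n$. If the unit vector $u$ is orthogonal to $j$ orthonormal eigenvectors of $K$ with eigenvalues $\lambda_1(K),\dots,\lambda_j(K)$, then*

$$\lambda_1(K+uu^\top)\le\max\{\lambda_1(K),\ \lambda_{j+1}(K)+1\}.$$

**Proof** The span of these eigenvectors and its orthogonal complement are invariant under $K+uu^\top$. On the span this matrix agrees with $K$. On the complement its eigenvalues are at most $\lambda_{j+1}(K)+1$. ■

The second fact would read $E\preceq S$, and this fails. Unless the residual $r$ is parallel to $x$, we do not have $rr^\top\preceq xx^\top$. Compression can therefore create error in directions in which the data has no energy. Section 7 shows that no rule for choosing orthogonal projections overcomes this.

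## 4. Learning and Forgetting a Direction

The Widrow-Hoff update is a gradient step on the loss $\|x-Wx\|^2$. Its worst-case analysis tracks the squared distance to a comparator (Cesa-Bianchi et al., 1996; Hassibi et al., 1996). We need this calculation for the two comparators $I$ and $0$, and we keep the results as matrix identities instead of taking traces.

**Lemma 2** *Let $\|x\|\le1$ and $\eta>0$, and set*

$$z=\frac{x-Wx}{1+\eta/2},\qquad W'=W+\eta\,zx^\top,\qquad c=2\eta+\eta^2(1-\|x\|^2).$$

*Then $c\ge2\eta$ and*

$$(I-W')(I-W')^\top=(I-W)(I-W)^\top-c\,zz^\top,$$

$$W'W'^\top=WW^\top+\eta\,(xz^\top+zx^\top)-c\,zz^\top.$$

**Proof** Expand the two products, and substitute $(I-W)x=(1+\eta/2)z$ in the first and $Wx=x-(1+\eta/2)z$ in the second. In both cases the coefficient of $zz^\top$ is $-2\eta(1+\eta/2)+\eta^2\|x\|^2=-c$. ■

To bring the rank back down, we make the matrix ignore one input direction.

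**Lemma 3** *Let $u$ be a unit vector in the row space of $W$, and set $W'=W(I-uu^\top)$ and $v=u-Wu$. Then $\operatorname{rank}(W')<\operatorname{rank}(W)$, $\ W'W'^\top\preceq WW^\top$, and*

$$(I-W')(I-W')^\top=(I-W)(I-W)^\top+uu^\top-vv^\top.$$

**Proof** The row space of $W'$ lies in that of $W$ and is orthogonal to $u$, so the rank drops. Next, $W'W'^\top=WW^\top-(Wu)(Wu)^\top$. Finally, $I-W'=(I-W)(I-uu^\top)+uu^\top$. When this is multiplied by its transpose the cross terms vanish, which leaves $(I-W)(I-uu^\top)(I-W)^\top+uu^\top$. ■

Thus learning lowers the potential $(I-W)(I-W)^\top$ by a multiple of the residual dyad. Forgetting raises it by at most $uu^\top$, however large $W$ may be.

## 5. Uncentered Online PCA

Algorithm 1 accumulates the changes caused by forgetting in a symmetric matrix $K$. This matrix plays the role of the charges in Section 3. The shrinking step will be used to lower the learning rate and to discount old data.

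---

**Algorithm 1** Spectral online PCA algorithm

**input:** $1\le k<n$, learning rates $\eta_t>0$ and shrinking factors $\gamma_t\in(0,1]$

Set $W:=0$ and $K:=0$. **For** $t=1$ to $T$:

1. Commit to $W_{t-1}=W$, receive $x_t$, and incur the residual $r_t=x_t-Wx_t$.
2. *Learn.* Set $z_t=r_t/(1+\eta_t/2)$ and $W:=W+\eta_tz_tx_t^\top$.
3. *Forget.* While $\operatorname{rank}(W)>k$:
   - choose a unit vector $u$ in the row space of $W$ that is orthogonal to $k$ leading eigenvectors of $K$, and set $v=u-Wu$;
   - set $K:=K+uu^\top-vv^\top$ and $W:=W(I-uu^\top)$.
4. *Shrink.* Set $W:=\gamma_tW$ and $K:=\gamma_tK$.

---

The vector $u$ exists because it has to satisfy $k$ linear equations in a space of dimension greater than $k$. Since learning raises the rank by at most one, the loop runs at most once per trial.

For the analysis, define weighted covariance matrices by $C_0=Z_0=0$ and

$$C_t=\gamma_t(C_{t-1}+\eta_tx_tx_t^\top),\qquad Z_t=\gamma_t(Z_{t-1}+\eta_tz_tz_t^\top).$$

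**Theorem 4** *For all instances in the unit ball, all choices of $\eta_t$ and $\gamma_t$, and all $t\ge1$, Algorithm 1 satisfies*

$$Z_t\preceq C_t\qquad\text{and}\qquad Z_t\preceq\gamma_t\Big(\lambda_{k+1}(C_{t-1})+\frac32\Big)I.$$

**Proof** Regard $C$ and $Z$ as variables that receive their new dyads in the learning step and are multiplied by $\gamma_t$ in the shrinking step. Let

$$V=\tfrac12\big(I+K-(I-W)(I-W)^\top\big)=\tfrac12\big(K+W+W^\top-WW^\top\big).$$

We claim that after every step

$$Z\preceq V\preceq C-WW^\top, \tag{2}$$

$$\lambda_1(K)\le2\lambda_{k+1}(C)+2. \tag{3}$$

Both hold initially, when all these matrices are zero. We first check (2), dropping the trial index.

In a learning step, $Z$ grows by $\eta zz^\top$. By Lemma 2, $V$ grows by $\frac c2zz^\top$, and $C-WW^\top$ grows by

$$\eta xx^\top-\eta(xz^\top+zx^\top)+c\,zz^\top=\eta(x-z)(x-z)^\top+(c-\eta)zz^\top.$$

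Since $\eta\le c/2\le c-\eta$, both inequalities are preserved.

In a forgetting step, $Z$ and $C$ do not change. By Lemma 3, neither does $V$, and $WW^\top$ can only decrease.

In a shrinking step, the three matrices in (2) become

$$\gamma Z,\qquad\gamma V+\tfrac12\gamma(1-\gamma)WW^\top,\qquad\gamma(C-WW^\top)+\gamma(1-\gamma)WW^\top,$$

expressed in the values before the step. These are again in increasing order, which proves (2).

The right inequality of (2) implies that at all times

$$K=2V-W-W^\top+WW^\top\preceq2C+I-(I+W)(I+W)^\top\preceq2C+I. \tag{4}$$

We now check (3). Learning leaves $K$ unchanged and increases $C$. Shrinking multiplies both by the same factor $\gamma\le1$. After forgetting, the new $K$ is at most $K+uu^\top$. By Lemma 1 and (4), its largest eigenvalue is therefore at most

$$\max\{\lambda_1(K),\ \lambda_{k+1}(K)+1\}\le2\lambda_{k+1}(C)+2.$$

This proves (3).

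The first statement of the theorem follows from (2). For the second, consider the moment just after the learning step of trial $t$. The matrix $K$ still has its value from the end of trial $t-1$, so

$$Z_{t-1}+\eta_tz_tz_t^\top\preceq V\preceq\tfrac12(I+K)\preceq\Big(\lambda_{k+1}(C_{t-1})+\frac32\Big)I.$$

Multiplying by $\gamma_t$ completes the proof. ■

### 5.1 Regret Bound for Uncentered PCA

We let the learning rate fall as the batch error grows, in the manner of the adaptive tunings of Auer et al. (2002). Shrinking by the ratio of consecutive learning rates is the stabilization device of Fang et al. (2020).

**Theorem 5** *Let $s_t=\sigma_{k+1}(X_t)$, with $s_0=0$, and run Algorithm 1 with*

$$\eta_t=\frac{2}{2s_{t-1}+1},\qquad\gamma_t=\frac{\eta_{t+1}}{\eta_t}.$$

*Then for every sequence in the unit ball, every $T$ and every unit vector $w$,*

$$\|R^\top w\|\le\min\big\{\sigma_{k+1}(X),\ \|X^\top w\|\big\}+2.$$

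*Consequently $\sigma_j(R)\le\min\{\sigma_{k+1}(X),\sigma_j(X)\}+2$ for every $j$.*

**Proof** The sequence $s_t$ is nondecreasing, so $\gamma_t\le1$, and $\gamma_t$ is known when it is needed. With these factors,

$$C_t=\eta_{t+1}X_tX_t^\top\qquad\text{and}\qquad Z_t=\eta_{t+1}\sum_{i\le t}z_iz_i^\top.$$

Let $G_t=\sum_{i\le t}(w^\top z_i)^2$, and for $y\ge0$ define

$$\psi(y)=y^2+\frac32y+\frac34,\qquad\phi(y)=\Big(1+\frac1{2y+1}\Big)^2.$$

Theorem 4 gives

$$G_T\le\|X^\top w\|^2\qquad\text{and}\qquad G_t\le s_{t-1}^2+\frac{3}{2\eta_t}=\psi(s_{t-1}).$$

Hence $G_T\le\psi(s)$, where $s=\min\{\sigma_{k+1}(X),\|X^\top w\|\}$.

Extend the inverse $\psi^{-1}$ by zero on $[0,\frac34]$. For $g\in[G_{t-1},G_t]$ we have $\psi^{-1}(g)\le s_{t-1}$. Since $\phi$ is decreasing,

$$\|R^\top w\|^2=\sum_{t=1}^T\phi(s_{t-1})(G_t-G_{t-1})\le\int_0^{\psi(s)}\phi(\psi^{-1}(g))\,dg=3+\int_0^s\phi(y)\psi'(y)\,dy.$$

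The last integrand equals $2y+\frac72+\frac2{2y+1}+\frac1{2(2y+1)^2}$, and so

$$\|R^\top w\|^2\le s^2+\frac72s+\frac{13}4+\log(2s+1).$$

The tangent to the logarithm at 4 gives $\log(2s+1)\le\frac{2s+1}4+\log4-1\le\frac s2+\frac34$. Therefore $\|R^\top w\|^2\le(s+2)^2$. The bound on the singular values follows from the Courant-Fischer principle. ■

Squaring puts the theorem in the usual form of a regret bound:

$$(\text{loss of alg.})-(\text{loss of batch PCA})\;\le\;4\sqrt{\text{loss of batch PCA}}+4. \tag{5}$$

Since $(k+1)\sigma_{k+1}(X)^2\le T$, the spectral regret is also at most $4\sqrt{T/(k+1)}+4$.

A trial needs two rank one updates of the eigendecomposition of $K$, and one of $S$ to obtain $s_t$. Such an update (Gu and Eisenstat, 1994) is also the dominant operation in the algorithm of Warmuth and Kuzmin, who count it as $O(n^2)$. The remaining work is $O(nk^2)$ when $W$ is stored in factored form.

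The proofs do not require the instances to be single vectors. Each $x_t$ may be a matrix with $n$ rows and spectral norm at most one, so that $x_tx_t^\top$ is an arbitrary symmetric matrix with eigenvalues in $[0,1]$. In Lemma 2, the term $c\,zz^\top$ then becomes $z\,c\,z^\top$ with $c=2\eta I+\eta^2(I-x^\top x)\succeq2\eta I$, and the forgetting loop may run several times. Theorems 4 and 5 hold unchanged, still without any dependence on the dimension.

### 5.2 Shifting Data and Other Norms

Constant parameters give a multiplicative bound, in which old trials may be discounted.

**Corollary 6** *Run Algorithm 1 with $\eta_t=\eta$ and $\gamma_t=\gamma$. Let $\widetilde X$ and $\widetilde R$ be obtained from $X$ and $R$ by multiplying column $t$ by $\gamma^{(T-t)/2}$. Then for every unit vector $w$,*

$$\|\widetilde R^\top w\|\le\Big(1+\frac\eta2\Big)\min\Big\{\sqrt{\sigma_{k+1}(\widetilde X)^2+\tfrac3{2\eta}},\ \ \|\widetilde X^\top w\|\Big\}.$$

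**Proof** We have $C_T=\eta\gamma\widetilde X\widetilde X^\top$, $\ C_{T-1}\preceq\eta\widetilde X\widetilde X^\top$ and $Z_T=\eta\gamma(1+\eta/2)^{-2}\widetilde R\widetilde R^\top$. Substitute these into Theorem 4. ■

For $\gamma<1$, the algorithm therefore competes at every time with batch PCA on the recent data.

For $\gamma=1$, the corollary controls all Schatten norms $\|R\|_q=(\sum_j\sigma_j(R)^q)^{1/q}$, $q\ge1$, in a single run. For $h\le k$, let $\mathrm{opt}_{h,q}=(\sum_{j>h}\sigma_j(X)^q)^{1/q}$ be the error of batch PCA with rank $h$. Bound $\sigma_j(R)$ by the first term of the minimum for $j\le k$, and by the second for $j>k$. Since

$$(k+1)\,\sigma_{k+1}(X)^q\le\frac{k+1}{k+1-h}\sum_{j=h+1}^{k+1}\sigma_j(X)^q,$$

the triangle inequality gives

$$\|R\|_q\le\Big(1+\frac\eta2\Big)\left(\Big(\frac{k+1}{k+1-h}\Big)^{1/q}\mathrm{opt}_{h,q}+k^{1/q}\sqrt{\frac3{2\eta}}\right). \tag{6}$$

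The fraction is familiar from deterministic paging (Sleator and Tarjan, 1985) and from Frequent Directions. We show in Section 7 that no deterministic algorithm can lower it.

## 6. Centered Online PCA

In centered PCA the algorithm also commits to a center $m_{t-1}$, and its residual is $r_t=(I-W_{t-1})(x_t-m_{t-1})$. Let $\bar X$ be the data matrix with the sample mean subtracted from each column. Centering the columns of a residual matrix cannot increase its spectral norm. The best fixed center and rank $k$ matrix therefore have error $\sigma_{k+1}(\bar X)$.

As in Warmuth and Kuzmin (2008), we take $m_t$ to be the mean of the first $t$ instances.

**Corollary 7** *Suppose the instances and the initial center $m_0$ lie in a set of diameter at most one. Run the algorithm of Theorem 5 on the vectors $y_t=x_t-m_{t-1}$. Then for every unit vector $w$,*

$$\|R^\top w\|\le\min\big\{\sigma_{k+1}(\bar X),\ \|\bar X^\top w\|\big\}+2+\frac\pi{\sqrt6}.$$

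**Proof** By convexity, $\|y_t\|\le1$. Let $Y$ have columns $y_t$, and let $Y'$ have columns $\sqrt{1-1/t}\;y_t$. The recursion for the sample covariance (Warmuth and Kuzmin, 2008, Lemma 7, with no prior weight on $m_0$) says that $Y'Y'^\top=\bar X\bar X^\top$. Since $1-\sqrt{1-1/t}\le1/t$, we have $\|Y-Y'\|\le\|Y-Y'\|_F\le\pi/\sqrt6$. Thus $\sigma_{k+1}(Y)$ and $\|Y^\top w\|$ exceed their counterparts for $\bar X$ by at most $\pi/\sqrt6$. Now apply Theorem 5 to $Y$. ■

## 7. Lower Bounds

Against a deterministic algorithm, the adversary can always play a unit vector in the kernel of $W_{t-1}$, so that $R=X$. After one such trial, $\|R\|=1$ and $\sigma_{k+1}(X)=0$. The constant 2 in Theorem 5 therefore cannot be reduced below 1. If the adversary continues in dimension $n=k+1$, then $\|R\|_q$ tends to infinity while

$$\|R\|_q^q\ge\frac{k+1}{k+1-h}\,\mathrm{opt}_{h,q}^q.$$

So the fraction in (6) is optimal for all $h$ and $q$.

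We next prove two further lower bounds. The first concerns orthogonal projections, and the second concerns the square root term in (5).

### 7.1 Orthogonal Projections

For a square matrix $A$, let $A_\triangle$ be obtained by setting the entries above the diagonal to zero. This operation can increase the spectral norm by an unbounded factor (Kwapień and Pełczyński, 1970). We force the algorithm to carry it out.

**Theorem 8** *Let $d,N\ge2$, let $A$ be a $d\times d$ matrix with $\|A\|\le1$, and let $k\ge1+N+\dots+N^{d-2}$ and $n=dN^{d-1}+k$. Suppose that a randomized algorithm always chooses orthogonal projections of rank at most $k$, and that for some $c\ge0$ it satisfies*

$$\mathbb E\|R\|^2\le c\,\sigma_{k+1}(X)^2+o(T)$$

*uniformly over sequences in the unit ball of $\mathbb R^n$. Then*

$$c\ge\|A_\triangle\|^2-\frac{2d}{\sqrt{N-1}}.$$

**Proof** Let $N_l=N^{d-l}$. Arrange $dN_1$ of the coordinates in $N_1$ blocks of size $d$. Let $a_l^j$ be column $l$ of $A$, placed in block $j$. Let $J_1$ be the set of all blocks, and let $J_{l+1}$ be a uniformly random subset of $J_l$ of size $N_{l+1}$. The last set is a singleton, $J_d=\{j^*\}$.

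The sequence has $d$ stages. In stage $l$, we call coordinate $i$ of block $j$ *heavy* if $i<l$ and $j\in J_{i+1}$. In addition, $k-\sum_{i\ge2}N_i$ coordinates outside the blocks are heavy in every stage. The projection $P_l$ onto the heavy coordinates of stage $l$ has rank $k-\sum_{i>l}N_i$. For $j\in J_l$, the vector $(I-P_l)a_l^j$ is column $l$ of $A_\triangle$, placed in block $j$.

Let $\mu$ and $1/\varepsilon$ be large integers. Stage $l$ consists of $\mu N_l/\varepsilon$ independent trials. With probability $\varepsilon$ the instance is $a_l^j$ for a uniformly random $j\in J_l$. Otherwise it is a uniformly random heavy coordinate vector, or zero if there is none.

We first bound the batch loss. All heavy instances lie in one $k$-dimensional space. Because $\|A\|\le1$, the covariance of the other instances is at most $\nu I$, where $\nu$ is the largest number of times that any pair $(j,l)$ is drawn. There are at most $n$ of these counts, and each has mean $\mu$ and variance at most $\mu$. Thus $\mathbb E\,\sigma_{k+1}(X)^2\le\mu+\sqrt{n\mu}$. For fixed $\varepsilon$, the hypothesis now gives

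$$\mathbb E\|R\|^2\le c\mu+o(\mu). \tag{7}$$

Consider a trial of stage $l$ in which the algorithm chooses the projection $P$, and let $\Delta=\operatorname{tr}((I-P)P_l)$. The expected squared residual in this trial is at least $(1-\varepsilon)\Delta/k$. The stage has at least $\mu/\varepsilon$ trials, and $\|R\|_F^2\le n\|R\|^2$. So the average $\bar\Delta_l$ of $\mathbb E\Delta$ over the stage satisfies

$$\bar\Delta_l\le\frac{\varepsilon kn}{1-\varepsilon}\,(c+o(1)). \tag{8}$$

We also have

$$\|P-P_l\|_F^2=\operatorname{tr}P-\operatorname{tr}P_l+2\Delta\le\frac{N_l}{N-1}+2\Delta.$$

The vectors $a_l^j$, $j\in J_l$, are orthogonal and have norm at most one. The average of $\|(P-P_l)a_l^j\|$ over $j\in J_l$ is therefore at most $\sqrt{1/(N-1)+2\Delta}$.

Choose a unit vector $w\in\mathbb R^d$ such that $\alpha=A_\triangle^\top w$ has norm $\|A_\triangle\|$. Let $w^*$ be $w$ placed in block $j^*$. With probability $\varepsilon/N_l$ the trial draws the pair $(j^*,l)$. Conditioned on this event and on $J_l$ and $P$, the block $j^*$ is uniform in $J_l$. On this event, since $|\alpha_l|\le1$, the residual $r$ satisfies

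$$(w^{*\top}r)^2=\big(\alpha_l-w^{*\top}(P-P_l)a_l^{j^*}\big)^2\ge\alpha_l^2-2\|(P-P_l)a_l^{j^*}\|.$$

Summing over all trials and using Jensen's inequality,

$$\mathbb E\|R\|^2\ge\mathbb E\|R^\top w^*\|^2\ge\mu\sum_{l=1}^d\Big(\alpha_l^2-2\sqrt{\tfrac1{N-1}+2\bar\Delta_l}\,\Big).$$

Combine this with (7) and (8), let $\mu\to\infty$, and then let $\varepsilon\to0$. ■

Take $d=2$ and let $A$ be the rotation with cosine $\sqrt{2/3}$. Then $\|A_\triangle\|^2=4/3$. Hence for every $k\ge1$, no factor below $4/3$ is achievable in all dimensions. In particular, in large enough dimension the spectral regret of orthogonal projections is linear in $T$.

For larger $d$, take $A_{ij}=1/(\pi(i-j))$ off the diagonal and $A_{ii}=0$. Hilbert's inequality states that $\|A\|\le1$. Testing $A_\triangle$ on the all-ones vector gives $\|A_\triangle\|\ge(\log d-1)/\pi$. For large $k$ we may choose $d=\lfloor\sqrt{\log k}\rfloor$ and $N=d^2+1$, and the theorem yields

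$$c=\Omega\big((\log\log k)^2\big).$$

This applies to the algorithms of Warmuth and Kuzmin, to Follow the Leader and its perturbed versions, and to Oja's algorithm.

### 7.2 The Square Root Term

**Theorem 9** *Let $k,\rho\ge1$ be integers and $n=960k\rho^2$. For every deterministic algorithm of rank at most $k$, there is a sequence in the unit ball of $\mathbb R^n$ on which $\sigma_{k+1}(X)^2\le704\rho^2$ and the spectral regret exceeds $\rho$.*

**Proof** Let $b=32\rho$, $m=10\rho$ and $L=2b(m+1)\le704\rho^2$, so that $n=3mkb$. Suppose for a contradiction that

$$\lambda_1(E)\le\lambda_{k+1}(S)+\rho\qquad\text{whenever }\lambda_{k+1}(S)\le L. \tag{9}$$

Given a matrix $M\succeq S$, the adversary can *fill up to $M$* as follows. While $M-S$ has rank greater than $k$, it picks a nonzero vector in the range of $M-S$ that also lies in the kernel of the algorithm's current matrix. It plays the largest multiple $x$ of this vector with $\|x\|\le1$ and $xx^\top\preceq M-S$. Each such trial lowers either the trace of $M-S$ by one or its rank, so the process ends. It leaves a positive semidefinite *remainder* $M-S$ of rank at most $k$. All reconstructions during filling are zero, so $E-S$ does not change.

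Fix a subspace $H$ of dimension $2k$, with projection $P$. Phase $i=1,\dots,m$ first fills up to $M_i=2bi\,I-2bP$, and then plays $k$ *runs* of $b$ trials each.

At the start of a run, choose a unit vector $f$ that is orthogonal to $H$, to the range of this phase's remainder, to the vectors $f$ of earlier runs, and to all earlier reconstructions $W_{t-1}x_t$. At most $mkb$ reconstructions are nonzero, so $n$ is large enough. The instances of the run are

$$x_t=(f+g_t)/\sqrt2.$$

To obtain $g_t$, let $\Gamma$ be the sum of the earlier dyads $gg^\top$ of this phase, regarded as a matrix on $H$. Choose a unit vector in $H\cap\ker W_{t-1}$ that is orthogonal to $k-1$ leading eigenvectors of $\Gamma$, and give it a fresh random sign.

Since $\operatorname{tr}\Gamma\le kb$, Lemma 1 keeps $\lambda_1(\Gamma)\le b+1\le2b$. Also $x_tx_t^\top\preceq ff^\top+g_tg_t^\top$. Throughout phase $i$ we therefore have

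$$S\preceq2bi\,I+b\sum_f ff^\top\preceq M_{i+1},$$

where the sum is over the $k$ runs of the phase. So the next filling is legitimate, and $\lambda_{k+1}(S)\le2bi$. By the choice of $f$, a run starts with $f^\top Ef=f^\top Sf=2bi$. Put $a_t=\sqrt2\,f^\top r_t=1-f^\top W_{t-1}f$. Then (9) implies that in each run

$$\sum_ta_t^2\le2\rho. \tag{10}$$

We now show that $E-S$ acquires a large eigenvalue. Let $\bar g_f$ be the mean of the $g_t$ in the run of $f$, and define

$$B=P-\sum_f\bar g_ff^\top,$$

where the sum is now over all $mk$ runs. Later runs use vectors orthogonal to $W_{t-1}f=\sqrt2\,W_{t-1}x_t$. For a trial in the run of $f$, we therefore have

$$\sqrt2\,Bx_t=g_t-\bar g_f,\qquad\sqrt2\,Br_t=g_t-p_t-a_t\bar g_f,$$

where $p_t=\big(P-\sum_{f'\text{ earlier}}\bar g_{f'}f'^\top\big)W_{t-1}f$. Summing over the run and dropping the squares $\|p_t+a_t\bar g_f\|^2$ gives

$$2\sum_t\big(\|Br_t\|^2-\|Bx_t\|^2\big)\ge b\|\bar g_f\|^2-2\sum_tg_t^\top p_t-2\,\bar g_f^\top\sum_ta_tg_t.$$

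Both $p_t$ and $a_t$ are determined before the sign of $g_t$ is drawn. Hence the first term on the right has expectation one and the second has expectation zero. By (10), $\mathbb E\|\sum_ta_tg_t\|^2\le2\rho$. The Cauchy-Schwarz inequality now shows that the right side has expectation at least $1-2\sqrt{2\rho/b}=\frac12$. Summing over all runs,

$$\mathbb E\operatorname{tr}\big(B(E-S)B^\top\big)\ge\frac{mk}4=\frac52k\rho,\qquad\text{whereas}\qquad\mathbb E\operatorname{tr}(BB^\top)=2k+\frac{mk}b<\frac52k.$$

Thus $\lambda_1(E-S)>\rho$ for some choice of the signs. Fix this choice.

The matrix $E-S$ has rank at most $2mkb$, so its kernel contains a $k$-dimensional subspace. Let $F$ be the projection onto this subspace, and fill up to $M=LI+2\rho F$. Afterwards $\lambda_{k+1}(S)\le L$. The matrix $M+(E-S)$ has $k+1$ eigenvalues greater than $L+\rho$, and it differs from $E$ by the remainder, which has rank at most $k$. Hence $\lambda_1(E)>L+\rho$, contradicting (9). ■

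Together, (5) and Theorem 9 determine the deterministic minimax regret. Over all dimensions and all sequences with batch loss at most $L$, it is $\Theta(\sqrt L+1)$, with absolute constants that hold for every rank $k$. In particular, the constant in Theorem 5 cannot be replaced by a bounded quantity that tends to zero as $\sigma_{k+1}(X)$ grows.

## 8. Conclusions

An algorithm that must fix its rank $k$ map before seeing each instance can match the spectral error of batch PCA up to an additive 2. It needs no additional dimensions and no randomization. The greedy rule of the expert setting lifts to matrices once it is applied to the record of what the algorithm has forgotten, and once the map itself is learned by gradient steps instead of being restricted to a projection.

Three questions remain. First, Theorem 9 is for deterministic algorithms, and we do not know whether randomization can lower the square root term in (5). Second, the best factor achievable with orthogonal projections is unbounded in $k$, but its rate of growth is open. Third, Algorithm 1 stores an $n\times n$ matrix. Linear memory suffices for the total loss against an oblivious adversary (Buzaglo et al., 2026), and it would be good to know how much memory a guarantee in every direction requires.
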